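\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\hat}{\widehat}
\newcommand{\uC}{\underline{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for\\ Algorithmic Subsampling under Multiway Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the central limit theorem of Chiang, Li and Sasaki for Bernoulli subsamples of two-way clustered data. The theorem is obtained at full strength, with two moments and no non-degeneracy condition. We show that exchangeability reduces the derivative of the characteristic function to exactly three terms, one for each component of the asymptotic variance. A first-moment bound then gives the differential equation of the Gaussian characteristic function. The proof uses no representation theorem, no projection, no law of large numbers for arrays, and no other central limit theorem. It also covers drifting distributions, cells with several observations, and uniform subsampling with or without replacement.
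\end{abstract}

\section{Introduction}\label{sec:introduction}

Large economic data sets often have two indices, such as products and markets, and observations that share an index may be dependent. When such an array is too large to process, a researcher can keep a random fraction of its cells. This practice is known as \textit{algorithmic subsampling} \citep{LeeNg2020}. The main theorem of \citet*{CLS2021} states that the mean of the retained cells is asymptotically normal. For sparse subsamples the limit is non-degenerate even in designs where the full-sample mean has a non-Gaussian limit \citep{Menzel2021}.

The statement involves only three covariance matrices, but its proof draws on a good deal of theory. The subsample mean is split into the full-sample mean and a subsampling error. Each part needs its own central limit theorem, and the first of these rests on the Aldous--Hoover--Kallenberg representation. A law of large numbers for arrays identifies the conditional variance of the second part, another theorem joins the two limits, and an approximation argument extends the result to unbounded functions.

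In this paper, we prove the theorem without splitting the mean. We differentiate its characteristic function and use symmetry to concentrate on the cell $(1,1)$. That cell interacts with itself, with the rest of its row, and with the rest of its column. The derivative is therefore a sum of three terms, with no remainder. Deleting the first two rows and columns changes the statistic very little and makes each term factorize. What is left is the equation $\varphi'(t)=-\sigma^2t\varphi(t)+o(1)$, which we integrate. The only results on weak convergence that we quote are L\'evy's continuity theorem and Slutsky's lemma.

{\bf Relation to the Literature:}
Two lines of work are relevant. The first concerns exchangeable arrays and incomplete U-statistics. Central limit theorems for complete dissociated arrays go back to \citet{Silverman1976}, and the multiway version is due to \citet*{DDG2018}. The split described above is the one used by \citet{Janson1984} for incomplete U-statistics. It also underlies the work of \citet{ChenKato2019} and \citet{Leung2024}, and the analysis of random matchings by \citet*{HLSW2026}. Recent results on degenerate arrays, such as those of \citet{LeMinh2026}, start from the representation theorem. The simplest complete proof of the present theorem that we know of is the one in \citet*{CLS2021}, which already incorporates a simplification that they credit to a reviewer.

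The second line is Stein's method, from which we borrow two ideas. Deriving a differential equation for the characteristic function is the method of \citet{Tikhomirov1980}, who built on \citet{Stein1972}. Removing two nested dependence neighborhoods is the device of \citet*{BKR1989}; see also \citet{BarbourEagleson1985} for dissociated variables. The works closest to ours in technique are \citet{Rollin2017} and \citet{ER2021}, which combine these ideas to obtain error bounds for subgraph counts. \citet{Yap2023} applies Stein's method to heterogeneous two-way clusters with four moments. \citet{Raic2004} and \citet{AusternOrbanz2022} prove general theorems with two moments, for decomposable vectors and for possibly subsampled group averages, respectively. None of these theorems is used below. Our contribution is the observation that, for a subsampled exchangeable array, the Stein--Tikhomirov expansion can be written as an exact three-term identity, after which one first-moment bound completes the proof.

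{\bf Organization:}
Section \ref{sec:main} states the identity and the central limit theorem, and compares the two proofs. Section \ref{sec:drifting} treats drifting distributions, and Section \ref{sec:conclusion} concludes. The whole proof of the theorem is in Appendices \ref{sec:proof:identity} and \ref{sec:proof:clt}. The remaining appendices contain extensions.

\section{The Multiway Algorithmic Subsampling}\label{sec:main}

The data form an array $\{W_{ij}:1\le i\le N,\ 1\le j\le M\}$ of random vectors. We call $i$ the row, $j$ the column, and $ij$ the cell. A cell is retained when $Z_{ij}=1$, where the $Z_{ij}$ are i.i.d.\ Bernoulli$(p)$ variables, independent of the data, and $p=p_{NM}\in(0,1]$. Write
\[
\hat L=\sum_{i=1}^N\sum_{j=1}^M Z_{ij},\qquad L=NMp,\qquad \uC=\min\{N,M\}.
\]
The statistic of interest is $\hat L^{-1}\sum_{i,j}Z_{ij}f(W_{ij})$, which we set to zero if $\hat L=0$. We take $\uC\ge2$, and all limits are along a sequence of sample sizes with $\uC\to\infty$. The imaginary unit is denoted by $\iota$.

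\subsection{The Three-Term Identity}\label{sec:identity}

We begin with the conditions on the data and on $f$.

\begin{assumption}[Sampling]\label{a:sampling}
(i) The array $(W_{ij})_{(i,j)\in\mathbb N^2}$ is separately exchangeable: its law is unchanged by any permutation of the rows and any permutation of the columns.
(ii) It is dissociated: for all $r,s\in\mathbb N$, the blocks $(W_{ij})_{i\le r,\,j\le s}$ and $(W_{ij})_{i>r,\,j>s}$ are independent.
\end{assumption}

\begin{assumption}[Moments]\label{a:moment}
The function $f=(f_1,\dots,f_k)^T$ is measurable, $E[f(W_{11})]=0$, and $E\|f(W_{11})\|^2<\infty$.
\end{assumption}

\noindent
These are the conditions of \citet*[Theorem 1]{CLS2021}. They ask that $\{f_1,\dots,f_k\}$ be a centered, pointwise measurable class with a square-integrable envelope, which for a finite class is Assumption \ref{a:moment}.

Fix $q\in\R^k$ and define
\[
X_{ij}=q^Tf(W_{ij}),\qquad
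\xi_{ij}=\frac{\sqrt{\uC}}{L}Z_{ij}X_{ij},\qquad
S_r=\sum_{i=r+1}^N\sum_{j=r+1}^M\xi_{ij}\quad(r=0,1,2).
\]
Thus $S_0$ is the normalized subsample sum, and $S_r$ is what remains after the first $r$ rows and columns are deleted. Let
\[
\varphi(t)=E\big[e^{\iota tS_0}\big],\qquad
H=H(t)=\int_0^1e^{\iota t\{uS_0+(1-u)S_1\}}\,du .
\]
Note that $|H|\le1$. The letter $c$ will range over the three cells $11$, $12$ and $21$, and $E_c$ denotes expectation given the event $\{Z_{11}=Z_c=1\}$.

\begin{lemma}[Three-Term Identity]\label{lemma:identity}
Under Assumptions \ref{a:sampling} and \ref{a:moment}, for every $t\in\R$,
\begin{equation}\label{eq:identity}
\varphi'(t)=-t\sum_{c\in\{11,12,21\}}w_c\,E_c[X_{11}X_cH],
\end{equation}
where
\[
w_{11}=\frac{\uC}{L},\qquad w_{12}=\frac{\uC(M-1)}{NM},\qquad w_{21}=\frac{\uC(N-1)}{NM}.
\]
\end{lemma}

\noindent
Appendix \ref{sec:proof:identity} contains the proof. The identity holds for every sample size and every $p$.

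\subsection{The Central Limit Theorem}\label{sec:clt}

The last condition makes the three weights converge.

\begin{assumption}[Rates]\label{a:rates}
There are finite constants $\Lambda,\lambda_1,\lambda_2\ge0$ such that
\[
\frac{\uC}{NM}\,\frac{1-p}{p}\to\Lambda,\qquad \frac{\uC}{N}\to\lambda_1,\qquad\frac{\uC}{M}\to\lambda_2 .
\]
\end{assumption}

\noindent
\citet*{CLS2021} introduce $\lambda_1$ and $\lambda_2$ in the sentence after their Assumption 3. We list them here because the limiting variance is defined through them.

\begin{theorem}[Central Limit Theorem of Chiang, Li and Sasaki]\label{theorem:clt}
Under Assumptions \ref{a:sampling}, \ref{a:moment} and \ref{a:rates},
\[
\frac{\sqrt{\uC}}{\hat L}\sum_{i=1}^N\sum_{j=1}^MZ_{ij}f(W_{ij})\overset{d}{\to}N(0,\Gamma),
\]
where
\[
\Gamma=\lambda_1E\big[f(W_{11})f^T(W_{12})\big]+\lambda_2E\big[f(W_{11})f^T(W_{21})\big]+\Lambda E\big[f(W_{11})f^T(W_{11})\big].
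\]
\end{theorem}

\noindent
Appendix \ref{sec:proof:clt} contains the proof. The three terms of $\Gamma$ come from the three terms of \eqref{eq:identity}. In particular, the identity shows why subsampling protects against degeneracy. Two distinct cells are retained together with probability $p^2$, and this factor cancels against the normalization. A cell paired with itself is retained with probability $p$, so its weight is inflated by $1/p$ and can survive in the limit.

The proof never divides by a variance or by $1-p$. Singular $\Gamma$, sample sizes $N$ and $M$ of different orders, and the full-sample case $p=1$ therefore need no separate treatment.

\subsection{Comparison with the Existing Proof}\label{sec:comparison}

The proof in \citet*{CLS2021} has five main ingredients:
\begin{enumerate}
\item the central limit theorem of \citet*[Theorem 3.1]{DDG2018} for the full-sample mean, which in turn uses the representation theorem, a H\'ajek projection and the classical central limit theorem;
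\item the central limit theorem of \citet[Lemma 2]{Janson1984} for the subsampling error, conditionally on the data;
\item a law of large numbers for exchangeable arrays, for the conditional variance;
\item the theorem of \citet[Theorem 2]{ChenRao2007} that combines a conditional limit with an unconditional one;
\item an $L^2$ approximation of $f$ by bounded functions, with variance bounds for both parts.
\end{enumerate}
The present proof neither cites nor reproves any of these. It replaces them by Lemma \ref{lemma:identity} and a count of the retained cells in two rows and two columns. The finite-dimensional statement needed in item 1 comes out as the case $p=1$.

One could instead start from a general normal approximation bound for locally dependent sums. The usual bounds of this kind, as in \citet*{BKR1989} and \citet{Yap2023}, rest on estimates for Stein's equation and involve sums over triples or quadruples of cells. They need three or four moments and a positive variance, so item 5 would still be required. In \eqref{eq:identity}, the whole Taylor remainder stays inside the bounded factor $H$. Only products of two observations appear, which is why two moments are enough.

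\section{Application to Drifting Distributions}\label{sec:drifting}

A design can be close to degenerate without being exactly so. This is usually modeled by letting the distribution change with the sample size. Our error bound depends on the distribution only through $X_{11}$, $X_{12}$ and $X_{21}$, so it covers such sequences as well.

\begin{corollary}[Drifting Distributions]\label{cor:drifting}
Let $f$ and the law of $(W_{ij})$ depend on $(N,M)$, with $k$ fixed. Suppose that Assumptions \ref{a:sampling} and \ref{a:moment} hold for each $(N,M)$, that Assumption \ref{a:rates} holds, and that $\|f(W_{11})\|^2$ is uniformly integrable along the sequence. If the matrices $\Gamma=\Gamma_{NM}$ converge to $\Gamma_\infty$, then the conclusion of Theorem \ref{theorem:clt} holds with limit $N(0,\Gamma_\infty)$.
\end{corollary}

\noindent
Appendix \ref{sec:proof:drifting} contains the proof.

\section{Conclusion}\label{sec:conclusion}

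We have derived the central limit theorem for multiway algorithmic subsampling directly from its assumptions. Exchangeability reduces the derivative of the characteristic function to three terms, dissociation factorizes them, and the rate condition gives their weights. The statement is unchanged, so the proof can be substituted wherever \citet*{CLS2021} use the theorem, including their applications to least squares, GMM and M-estimation.

\appendix
\section*{Appendix}

\section{Proofs of the Main Results}

The $Z_{ij}$ are i.i.d.\ and independent of the data. Hence the $N\times M$ array of pairs $(Z_{ij},X_{ij})$ inherits both properties in Assumption \ref{a:sampling}. Products of two of the $X_{ij}$ are integrable by the Cauchy--Schwarz inequality.

\subsection{Proof of Lemma \ref{lemma:identity}}\label{sec:proof:identity}

\begin{proof}
Since $S_0$ is integrable, $\varphi$ is continuously differentiable and $\varphi'(t)=\iota\sum_{i,j}E[\xi_{ij}e^{\iota tS_0}]$. Permuting rows and columns leaves $S_0$ unchanged, so all $NM$ terms are equal. Also, $E[\xi_{11}e^{\iota tS_1}]=0$, because $\xi_{11}$ is centered and independent of $S_1$. Using $e^{\iota tS_0}-e^{\iota tS_1}=\iota t(S_0-S_1)H$, we get
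\[
\varphi'(t)=\iota NM\,E\big[\xi_{11}(e^{\iota tS_0}-e^{\iota tS_1})\big]=-tNM\,E\big[\xi_{11}(S_0-S_1)H\big].
\]
Now $S_0-S_1=\xi_{11}+\sum_{j\ge2}\xi_{1j}+\sum_{i\ge2}\xi_{i1}$. For $j\ge2$, swapping columns $j$ and $2$ turns $\xi_{1j}$ into $\xi_{12}$ and leaves $\xi_{11}$, $S_0$, $S_1$, and hence $H$, unchanged. The same holds for rows. Therefore
\begin{equation}\label{eq:three}
\varphi'(t)=-tNM\Big\{E[\xi_{11}^2H]+(M-1)E[\xi_{11}\xi_{12}H]+(N-1)E[\xi_{11}\xi_{21}H]\Big\}.
\end{equation}
Finally,
\begin{equation}\label{eq:weights}
E[\xi_{11}\xi_cH]=\frac{\uC}{L^2}\,E[Z_{11}Z_c]\,E_c[X_{11}X_cH],
\end{equation}
where $E[Z_{11}Z_c]$ equals $p$ for $c=11$ and $p^2$ otherwise. Since $L=NMp$, this gives \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Theorem \ref{theorem:clt}}\label{sec:proof:clt}

\begin{proof}
Let $\gamma_c=E[X_{11}X_c]$ and $\sigma^2=q^T\Gamma q$. Since $\uC/(NM)\to0$, Assumption \ref{a:rates} gives $\uC/L\to\Lambda$. Thus $L\to\infty$, $(w_{11},w_{12},w_{21})\to(\Lambda,\lambda_1,\lambda_2)$, and $\sum_cw_c\gamma_c\to\sigma^2$.

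\medskip\noindent\textit{Step 1: Two rows and two columns are negligible.}
Let $R$ be the sum of $|\xi_{ij}|$ over the cells with $i\le2$ or $j\le2$. Both $S_0$ and $S_1$ lie within $R$ of $S_2$, so
\begin{equation}\label{eq:close}
|H-e^{\iota tS_2}|\le\min\{2,|t|R\},\qquad |e^{\iota tS_0}-e^{\iota tS_2}|\le|t|R .
\end{equation}
There are at most $2(N+M)$ such cells. The conditioning in $E_c$ fixes at most two of the $Z_{ij}$ and does not affect the joint law of the other indicators and the data. Hence both $E[R]$ and $E_c[R]$ are at most
\[
\delta:=\frac{\sqrt{\uC}}{L}\big\{2+2(N+M)p\big\}E|X_{11}|
=\frac{2E|X_{11}|}{\sqrt{\uC}}\left(\frac{\uC}{L}+\frac{\uC}{N}+\frac{\uC}{M}\right)\to0 .
\]

\medskip\noindent\textit{Step 2: Each term factorizes.}
By dissociation, $X_{11}X_c$ is independent of $S_2$. The pair $(X_{11}X_c,S_2)$ is also independent of $(Z_{11},Z_c)$. Thus $E_c[X_{11}X_ce^{\iota tS_2}]=\gamma_cE[e^{\iota tS_2}]$, and so
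\[
E_c[X_{11}X_cH]-\gamma_c\varphi(t)
=E_c\big[X_{11}X_c(H-e^{\iota tS_2})\big]+\gamma_cE\big[e^{\iota tS_2}-e^{\iota tS_0}\big].
\]
By \eqref{eq:close}, for every $K>0$,
\begin{equation}\label{eq:error}
\big|E_c[X_{11}X_cH]-\gamma_c\varphi(t)\big|
\le(K+|\gamma_c|)\,|t|\,\delta+2E\big[|X_{11}X_c|\,\ind\{|X_{11}X_c|>K\}\big].
\end{equation}
Letting $\uC\to\infty$ and then $K\to\infty$ shows that the left side tends to zero, uniformly for $t$ in bounded sets.

\medskip\noindent\textit{Step 3: Integration.}
By Lemma \ref{lemma:identity}, Step 2 and $|\varphi|\le1$, we have $\varphi'(t)+\sigma^2t\varphi(t)\to0$ uniformly on $[0,1]$. Therefore
\[
e^{\sigma^2/2}\varphi(1)-1=\int_0^1e^{\sigma^2t^2/2}\big\{\varphi'(t)+\sigma^2t\varphi(t)\big\}\,dt\to0 .
\]
This says that the characteristic function of $(\sqrt{\uC}/L)\sum_{i,j}Z_{ij}f(W_{ij})$ at $q$ tends to $e^{-q^T\Gamma q/2}$. As $q$ is arbitrary, L\'evy's continuity theorem gives convergence in distribution to $N(0,\Gamma)$. Finally, $E[(\hat L/L-1)^2]=(1-p)/L\to0$, so Slutsky's lemma allows us to replace $L$ by $\hat L$.
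\end{proof}

\subsection{Proof of Corollary \ref{cor:drifting}}\label{sec:proof:drifting}

\begin{proof}
Lemma \ref{lemma:identity} and \eqref{eq:error} hold at each sample size. Uniform integrability keeps $E|X_{11}|$ and $\gamma_c$ bounded, so $\delta\to0$ and $\sum_cw_c\gamma_c\to q^T\Gamma_\infty q$. Since $2|X_{11}X_c|\le X_{11}^2+X_c^2$, the products $X_{11}X_c$ are uniformly integrable too. The last term of \eqref{eq:error} thus tends to zero as $K\to\infty$, uniformly in $(N,M)$. Step 3 now applies with $\sigma^2=q^T\Gamma_\infty q$.
\end{proof}

\section{Multiple Observations in a Cluster}

Theorem 6 of \citet*{CLS2021} allows cell $ij$ to hold a random number $N_{ij}$ of observations $W_{\ell,ij}$, which are retained or discarded together. Its assumptions are that the array $(N_{ij},(W_{\ell,ij})_{\ell\ge1})$ is separately exchangeable and dissociated, together with moment conditions that make the cell totals
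\[
T_{ij}=\sum_{\ell=1}^{N_{ij}}f(W_{\ell,ij})
\]
centered and square integrable. The array $(T_{ij})$ then satisfies Assumption \ref{a:sampling}. Their result follows by applying Theorem \ref{theorem:clt} to $(T_{ij})$ and the identity function.

\section{Alternative Subsampling Methods}

The same argument handles the two schemes with a fixed number of draws in Propositions 1 and 2 of \citet*{CLS2021}. The one addition is a standard size-bias coupling; see \citet{GoldsteinRinott1996} for the general construction.

\begin{proposition}[Uniform Subsampling]\label{pro:uniform}
Let $L=NMp$ be an integer, and let $Z_{ij}$ count the selections of cell $ij$ in $L$ uniform draws, made with or without replacement and independently of the data. Under Assumptions \ref{a:sampling}, \ref{a:moment} and \ref{a:rates}, the conclusion of Theorem \ref{theorem:clt} holds with $\hat L=L$.
\end{proposition}

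\begin{proof}
Since $L\to\infty$, we may assume $L\ge2$. The law of $Z=(Z_{ij})$ is invariant under permutations of rows and columns, and $X_{11}$ is centered and independent of $(Z_{11},S_1)$. Hence \eqref{eq:three} still holds. So does \eqref{eq:weights}, if we now define $E_c[Y]=E[Z_{11}Z_cY]/E[Z_{11}Z_c]$. For $c\ne11$,
\begin{align*}
E[Z_{11}^2]&=p, & E[Z_{11}Z_c]&=\frac{L(L-1)}{NM(NM-1)} &&\text{without replacement,}\\
E[Z_{11}^2]&=p+\frac{L(L-1)}{(NM)^2}, & E[Z_{11}Z_c]&=\frac{L(L-1)}{(NM)^2} &&\text{with replacement.}
\end{align*}
In both cases, \eqref{eq:identity} holds with weights that tend to $(\Lambda,\lambda_1,\lambda_2)$.

We next construct, from $Z$ and independently of the data, an array $Z^c$ that has the law of $Z$ under $E_c$ and satisfies $\sum_{i,j}|Z^c_{ij}-Z_{ij}|\le4$. Without replacement, add the cells of $\{11,c\}$ that were not selected, and remove equally many selected cells outside $\{11,c\}$, chosen uniformly. By symmetry, the result is uniform among the sets of $L$ cells that contain $\{11,c\}$, as required. With replacement, let $D_1,\dots,D_L$ be the draws. Since $Z_{11}Z_c=\sum_{l,m}\ind\{D_l=11,\,D_m=c\}$, the required law is a mixture of the laws of $Z$ given these events. Each of them is obtained by overwriting at most two draws.

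Let $H^c$ be $H$ computed from $Z^c$, and keep $S_2$ and $R$ computed from $Z$. Then $E_c[X_{11}X_cH]=E[X_{11}X_cH^c]$ and
\[
|H^c-e^{\iota tS_2}|\le\min\{2,|t|R'\},\qquad
R'=R+\frac{\sqrt{\uC}}{L}\sum_{i,j}|Z^c_{ij}-Z_{ij}|\,|X_{ij}| .
\]
As $E[Z_{ij}]=p$, we have $E[R']\le\delta':=\delta+4(\sqrt{\uC}/L)E|X_{11}|\to0$. The product $X_{11}X_c$ is still independent of $S_2$. Hence \eqref{eq:error} holds with $\delta'$ in place of $\delta$, and the integration in Step 3 completes the proof.
\end{proof}

\end{document}
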